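# Minimizing Fisher Information by Completing a Square: An Elementary Proof of the Optimal Consumption-Independent Battery Policy

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, an elementary proof is given of a theorem of Farokhi and Sandberg on smart-meter privacy. The theorem concerns randomized battery policies that do not depend on the household consumption, are twice continuously differentiable on the feasible set, and vanish on its boundary. Among these, the trace of the Fisher information matrix is minimized by the square of the normalized positive solution of the Dirichlet Helmholtz equation. Optimality and uniqueness follow from completing a square against a dilated copy of that solution, without Lagrange multipliers, Sobolev spaces, or spectral theory. The solution is also shown to exist and its square to be admissible. The proof covers every horizon and every feasible set that is a compact convex polytope with non-empty interior. Two further claims of the original paper are disproved: optimality of the greedy policy for horizons of two or more steps, and optimality of a consumption-independent policy for the weighted cost when the consumption is measured.**

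***Index Terms*—Data Privacy; Fisher Information; Helmholtz Equation.**

## I. Introduction

The readings of a smart meter can reveal what the occupants of a house are doing. A battery that is charged and discharged at random can obscure these readings, but its capacity confines the noise to a bounded set. Motivated by the Cramér-Rao bound, Farokhi and Sandberg [1] proposed choosing the noise density so as to minimize the trace of the Fisher information matrix. Their main result [1, Theorem 5] identifies the best consumption-independent density as $u^2$, where $u$ is the normalized positive solution of $\nabla^2u+\mu u=0$ that vanishes on the boundary of the feasible set.

Their approach is to prove that the cost is convex, introduce a Lagrange multiplier, and reduce the stationarity condition to a linear equation [1]–[3]. (The details for [1] are in a technical note that was not consulted here.) The existence of $u$ and the smoothness of $u^2$ up to the boundary are presupposed in the statement.

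Shorter arguments are available from the classical literature. The scalar minimizer has long been known in statistics [4], [5], and the first Dirichlet eigenvalue plays the same role in second-order minimax estimation [6]. One may write the cost as $4\int\|\nabla\sqrt\gamma\|^2$ and invoke Rayleigh's principle. That principle contains the whole difficulty, and its usual proof needs Sobolev spaces, Rellich's theorem, regularity of weak solutions, and simplicity of the first eigenvalue [7, Ch. 8]. The most direct known arguments compare a competitor with the positive solution, either through convexity [8] or through the identity of Jacobi and Picone [9] that underlies Barta's inequality [10]; see in particular Allegretto and Huang [11]. The arguments of [8] and [11] are also set in Sobolev spaces, and the comparison must be regularized near the boundary, where $u$ vanishes.

In this paper, the Jacobi–Picone identity is applied to the density itself, with $u(tb)$, $t<1$, in place of $u(b)$. The dilated function still solves a Helmholtz equation exactly, and it is positive on the entire closed feasible set. The lower bound then reduces to one integration by parts between continuously differentiable functions, and the same formula yields uniqueness. Neither the identity nor the device of dilating a convex set is new. The simplification is that, combined, they remove the function spaces, the approximation of the competitor, and all boundary analysis from the lower bound. The two facts presupposed in [1] are proved separately from textbook properties of the Laplacian, so no eigenvalue theorem is cited anywhere.

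Two statements of [1] that go beyond its Theorem 5 are false: the product formula of [1, Corollary 1] for two or more time steps, and the optimality criterion of [1, Theorem 8] for consumption-dependent policies. Both are disproved below. For the latter, a worst-case substitute is proved when the consumption ranges over an unbounded interval.

Section II states the problem and Section III contains the proof. Consumption-dependent policies are treated in Section IV and the unrelaxed cost in Section V. Section VI gives a numerical example and Section VII concludes.

## II. Problem Formulation

Over $T$ time steps, a household consumes $s\in\mathbb R^T$ and draws $b\in\mathbb R^T$ from a battery, so the meter reports $s-b$. For capacity $c>0$ and initial charge $c_0$, the feasible set is

$$\mathcal B=\Big\{b\in\mathbb R^T \,\Big|\, 0\le c_0-\sum_{i=1}^k b_i\le c,\ k=1,\dots,T\Big\}.\tag{1}$$

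Unless (1) is mentioned, $\mathcal B$ may be any compact convex polytope with non-empty interior $\Omega$. Rate limits that leave a non-empty interior are therefore covered. Integrals are over $\Omega$ unless indicated, and $\nabla^2$ is the Laplacian. The admissible policies are those of [1, Assumption 1].

*Assumption 1:* The policy $\gamma$ is a probability density on $\mathcal B$ that vanishes on $\partial\mathcal B$. It is twice continuously differentiable on $\mathcal B$, i.e., its derivatives up to order two extend continuously from $\Omega$ to $\mathcal B$.

Let $\Gamma$ be the set of such policies. They may have zeros in $\Omega$, and at any such zero $\nabla\gamma=0$ because $\gamma\ge0$. The Fisher information matrix is $\mathcal I(\gamma)=\int_{\{\gamma>0\}}\nabla\gamma\nabla\gamma^\top/\gamma$, and its trace is

$$\mathrm{Tr}(\mathcal I(\gamma))=\int_{\{\gamma>0\}}\gamma\,\|\nabla\log\gamma\|^2\in[0,\infty].$$

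The following is Problem 2 of [1].

*Problem 1:* Minimize $\mathrm{Tr}(\mathcal I(\gamma))$ over $\gamma\in\Gamma$.

## III. Optimal Policy when Consumption is not Measured

The proof rests on the next proposition, which assumes nothing about $v$ at the boundary.

*Proposition 1:* Let $v\in C^2(\Omega)$ be positive and satisfy $\nabla^2v+\lambda v=0$. Then $\mathrm{Tr}(\mathcal I(\gamma))\ge4\lambda$ for every $\gamma\in\Gamma$. Equality is possible only if $\gamma$ is a constant multiple of $v^2$.

*Proof:* Place the origin in $\Omega$ and fix $0<t<1$. By convexity $t\mathcal B\subset\Omega$, so $v_t(b):=v(tb)$ is positive and $C^2$ on a neighborhood of $\mathcal B$. The field $V_t:=2\nabla v_t/v_t$ satisfies

$$2\,\mathrm{div}\,V_t+\|V_t\|^2=4\nabla^2v_t/v_t=-4t^2\lambda.\tag{2}$$

Since $\gamma=0$ on $\partial\mathcal B$, we have $\int\nabla\gamma\cdot V_t=-\int\gamma\,\mathrm{div}\,V_t$. Expanding the square and using (2) therefore gives

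$$\int_{\{\gamma>0\}}\gamma\,\|\nabla\log\gamma-V_t\|^2=\mathrm{Tr}(\mathcal I(\gamma))-4t^2\lambda.\tag{3}$$

Let $t\to1$. By Fatou's lemma,

$$\mathrm{Tr}(\mathcal I(\gamma))-4\lambda\ \ge\int_{\{\gamma>0\}}\gamma\,\|\nabla\log(\gamma/v^2)\|^2\ \ge\ 0.$$

If the left side is zero, then $\nabla(\gamma/v^2)=0$ wherever $\gamma>0$. This gradient also vanishes at the zeros of $\gamma$ in $\Omega$, so $\gamma/v^2$ is constant. ∎

### A. Scalar Case

For a single time step, [1, Theorem 2] follows at once.

*Theorem 1:* For $T=1$ and the set (1), the only solution of Problem 1 is $\gamma^*(b)=\frac2c\cos^2(\pi(b-c_0+c/2)/c)$.

*Proof:* This density belongs to $\Gamma$, and direct integration gives $\mathcal I(\gamma^*)=4\pi^2/c^2$. Apply Proposition 1 with $v=\sqrt{\gamma^*}$ and $\lambda=\pi^2/c^2$. ∎

### B. Multivariate Case

The main theorem is [1, Theorem 5], with existence and uniqueness included.

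*Theorem 2:* Let $\mathcal B$ be a compact convex polytope with non-empty interior $\Omega$. Exactly one pair $u\in C^2(\Omega)\cap C(\mathcal B)$, $\mu\in\mathbb R$ satisfies

$$\begin{cases}\nabla^2u+\mu u=0,\quad u>0, & b\in\Omega,\\ u=0, & b\in\partial\mathcal B,\end{cases}\qquad\int u^2=1.\tag{4}$$

The density $\gamma^*=u^2$ belongs to $\Gamma$ and is the only solution of Problem 1. Its cost is $4\mu$.

*Proof:* Let $(u,\mu)$ solve (4). For $\varepsilon>0$, the field $u^{-1}(u-\varepsilon)_+^2\nabla u$ is $C^1$ with compact support in $\Omega$, where $x_+:=\max(x,0)$. Its divergence integrates to zero, that is,

$$\int(1-\varepsilon^2/u^2)_+\|\nabla u\|^2=\mu\int(u-\varepsilon)_+^2.$$

Letting $\varepsilon\downarrow0$, monotone convergence gives $\mathrm{Tr}(\mathcal I(u^2))=4\int\|\nabla u\|^2=4\mu$. By Proposition 1, every $\gamma\in\Gamma$ other than $u^2$ has a strictly larger cost.

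Lemmas 1 and 2 below show that (4) has a solution and that every solution has $u^2\in\Gamma$. Hence $u^2$ is the unique minimizer, which in turn determines $u$ and $\mu$. ∎

*Remark 1:* If the existence and admissibility of $u^2$ are granted, as in [1], the proof consists only of Proposition 1 and the first paragraph above.

### C. Existence and Admissibility

Three textbook facts are used, none of which concerns eigenvalues or minimization.

- **(F1)** If $w\in C^2(\Omega)\cap C(\mathcal B)$ has $\nabla^2w\le0$ in $\Omega$ and $w\ge0$ on $\partial\mathcal B$, then either $w>0$ in $\Omega$ or $w\equiv0$ [7, Theorems 2.2 and 2.3].
- **(F2)** For Lipschitz $f$, exactly one $w=:Gf\in C^2(\Omega)\cap C(\mathcal B)$ satisfies $\nabla^2w=-f$ and vanishes on $\partial\mathcal B$ [7, Theorem 4.3]. (The boundary is regular because $\mathcal B$ is convex.) If $U\subseteq\Omega$ is a ball with center $b$ and radius $r$, then $\|\nabla w(b)\|\le C(r^{-1}\sup_U|w|+r\sup_U|f|)$ [7, Theorem 3.9].
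- **(F3)** The $k$th derivatives of a harmonic function $h$ at the center of a ball of radius $r$ are at most $Cr^{-k}$ times the supremum of $|h|$ on the ball [7, Theorem 2.10]. A harmonic function that vanishes continuously on a flat piece of boundary extends harmonically across it by odd reflection [12, Ch. 4].

Write $\mathcal B=\bigcap_i\{\ell_i\ge0\}$, with one affine function $\ell_i$ for each facet and $\|\nabla\ell_i\|=1$. Let $R$ be the diameter of $\mathcal B$. Constants $C$ may change from line to line.

Existence is obtained by the classical resolvent argument for positive operators (cf. [13]), with Proposition 1 supplying the a priori bound.

*Lemma 1:* Equation (4) has a solution.

*Proof:* By (F1), $G$ preserves order. The function $\ell_i(R-\ell_i)/2$ is non-negative on $\mathcal B$ and has Laplacian $-1$, so (F1) also gives $|Gf|\le\frac R2\|f\|_\infty\min_i\ell_i$. Here $\min_i\ell_i(b)$ is the distance from $b$ to $\partial\mathcal B$. Applying (F2) with this radius yields

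$$\|Gf\|_{\mathrm{Lip}}:=\|Gf\|_\infty+\|\nabla Gf\|_\infty\le C\|f\|_\infty.\tag{5}$$

Let $\mu\in(0,\infty]$ be the radius of convergence of $\sum_n\|G^n1\|_\infty\lambda^n$. For $0<\lambda<\mu$, the series $F:=\sum_{n\ge0}\lambda^nG^n1$ converges in the Lipschitz norm by (5), and $F=1+\lambda GF\ge1$. Thus $F$ is a positive solution of $\nabla^2F+\lambda F=0$. Proposition 1, applied to one policy of finite cost (say, the normalized square of a smooth bump), shows that $\mu<\infty$.

Put $M:=\|F\|_\infty$. Then $\lambda GF=F-1\le(1-1/M)F$, and hence

$$0\le\lambda^nG^n1\le\lambda^nG^nF\le(1-1/M)^nM.$$

The root test gives $\lambda/\mu\le1-1/M$, so $M\to\infty$ as $\lambda\uparrow\mu$.

The functions $F/M=1/M+\lambda G(F/M)$ are uniformly Lipschitz by (5). By the Arzelà–Ascoli theorem, they converge uniformly along a sequence $\lambda\uparrow\mu$ to a Lipschitz function $u\ge0$ with $\|u\|_\infty=1$ and $u=\mu Gu$. By (F1), $u>0$ in $\Omega$. Rescaling $u$ gives (4). ∎

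For admissibility, a barrier shows that $u$ vanishes faster than linearly where two facets meet.

*Lemma 2:* If $(u,\mu)$ solves (4), then $u^2\in\Gamma$.

*Proof:* Only smoothness up to the boundary needs proof. Note that $\mu>0$, since otherwise (F1) would apply to $-u$.

Distinct facets have $\rho_{ij}:=\nabla\ell_i\cdot\nabla\ell_j<1$. Choose $\alpha\in(1/2,1)$ with $\alpha(1+\rho_{ij})<1$ for all $i\ne j$. The product $q=\ell_i\ell_j$ satisfies $\nabla^2q=2\rho_{ij}$ and $\|\nabla q\|^2=\ell_i^2+\ell_j^2+2\rho_{ij}q\ge2(1+\rho_{ij})q$. Therefore, in $\Omega$,

$$\nabla^2(q^\alpha)\le-2\alpha\,[1-\alpha(1+\rho_{ij})]\,q^{\alpha-1}.$$

Since $q\le R^2$, the right side is at most a negative constant. Since $\nabla^2u$ is bounded, (F1) applies to $Cq^\alpha-u$ for large $C$ and gives

$$u\le C(\ell_i\ell_j)^\alpha\quad\text{for all } i\ne j.\tag{6}$$

Let $r(b)$ be the second smallest of the numbers $\ell_i(b)$. Fix $b\in\mathcal B$ with $r=r(b)>0$, and label the facets so that $\ell_1(b)\le\ell_2(b)=r$. The open ball $U$ with center $b$ and radius $r$ meets no facet hyperplane other than $\{\ell_1=0\}$. The part of $U$ beyond this hyperplane reflects into $U\cap\Omega$, where $u\le Cr^{2\alpha}$ by (6).

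The function $h(y,\tau):=e^{\sqrt\mu\,\tau}u(y)$ is harmonic on $\Omega\times\mathbb R$. By (F3), it extends harmonically to $U\times\mathbb R$, and $|h|\le Cr^{2\alpha}$ for $|\tau|\le r$. Hence $u$ is smooth up to the boundary near $b$, and its $k$th derivatives obey $\|D^ku(b)\|\le Cr^{2\alpha-k}$. By the product rule,

$$\|D^k(u^2)(b)\|\le C\,r(b)^{4\alpha-k},\qquad k=0,1,2,$$

with $C$ independent of $b$. As $r(\cdot)$ is continuous and $4\alpha>2$, these derivatives extend continuously, by zero, to the remaining points, where $r=0$. ∎

### D. Greedy Policy

For the set (1), the coordinates $\theta_k:=\frac\pi c\big(c_0-\sum_{i\le k}b_i\big)$ range over $[0,\pi]^T$. The greedy policy is $g^2$, where $g:=(2/c)^{T/2}\prod_k\sin\theta_k$. It is asserted to be optimal in [1, Corollary 1].

*Proposition 2:* For the set (1) with $T\ge2$, the greedy policy does not solve Problem 1.

*Proof:* Since $\partial/\partial b_i=-\frac\pi c\sum_{k\ge i}\partial/\partial\theta_k$,

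$$\frac{\nabla^2g}{g}=\frac{\pi^2}{c^2}\Big(-\frac{T(T+1)}2+2\sum_{j<k}j\cot\theta_j\cot\theta_k\Big).$$

This is not constant, so $g$ does not solve (4). By Theorem 2, $g^2$ is not optimal. ∎

*Remark 2:* The cotangent terms come from mixed derivatives, which are missing from the separation of variables in [1, Remark 4].

## IV. Optimal Policy when Consumption is Measured

Now let $s\in\mathcal S:=\bar{\mathcal S}^T$, where $\bar{\mathcal S}$ is an interval with non-empty interior. A policy $\gamma(b|s)$ is admissible if it is $C^2$ on $\mathcal B\times\mathcal S$ and $\gamma(\cdot|s)\in\Gamma$ for every $s$. The meter reading $x$ has density $\gamma(s-x|s)$, so

$$\mathrm{Tr}(\mathcal I(s))=\int_{\{\gamma(\cdot|s)>0\}}\frac{\|\nabla_b\gamma+\nabla_s\gamma\|^2}{\gamma}\,\mathrm db.$$

Problem 4 of [1] minimizes $\mathcal J:=\int_{\mathcal S}\mathrm{Tr}(\mathcal I(s))p(s)\,\mathrm ds$ for a given probability density $p$.

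According to [1, Theorem 8], the minimizer is obtained by squaring a positive solution of $\sum_i(\partial_{b_i}+\partial_{s_i})^2u+\mu(s)u=0$ with the boundary and normalization conditions of (4). The solution $u(b)$ of (4) meets all these conditions. The next result therefore refutes that criterion and, for $T=1$, also [1, Corollary 4].

*Proposition 3:* For every $p$, the policy $\gamma^*$ of Theorem 2 fails to minimize $\mathcal J$.

*Proof:* Let $V:=\nabla\log\gamma^*$ and let $e$ be the first coordinate vector. The function $e\cdot V$ is not constant, because $\gamma^*$ vanishes at both ends of every chord. Hence some $\phi\in C_c^\infty(\Omega)$ has $\int\phi=0$ and $a:=\int\phi\,e\cdot V<0$.

For small $\varepsilon>0$, the policy $\gamma^*(b)+\varepsilon\phi(b)\arctan s_1$ is admissible and positive in $\Omega$. Uniformly in $s$, it has

$$\mathrm{Tr}(\mathcal I(s))=4\mu+\varepsilon\arctan(s_1)\int\big(2V\cdot\nabla\phi-\|V\|^2\phi\big)+\frac{2\varepsilon a}{1+s_1^2}+O(\varepsilon^2).$$

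Integration by parts and (2) with $t=1$ show that the integral equals $4\mu\int\phi=0$. Averaging against $p$ gives $\mathcal J<4\mu$ for small $\varepsilon$. ∎

The square in (3) does give optimality in a worst-case sense.

*Theorem 3:* If the interval $\bar{\mathcal S}$ is unbounded, every admissible policy satisfies $\sup_s\mathrm{Tr}(\mathcal I(s))\ge4\mu$. The policy $\gamma^*$ attains this bound.

*Proof:* Take $V_t$ as in Proposition 1 with $v=u$. The field $m(s):=\int\gamma(b|s)V_t(b)\,\mathrm db$ is bounded by $K:=\max_{\mathcal B}\|V_t\|$. For interior $s$, expanding $\int_{\{\gamma>0\}}\|\nabla_b\gamma+\nabla_s\gamma-\gamma V_t\|^2/\gamma\ge0$ as in (3) gives

$$\mathrm{Tr}(\mathcal I(s))\ge4t^2\mu+2\,\mathrm{div}\,m(s).$$

By the divergence theorem, the average of $\mathrm{div}\,m$ over a cube of side $L$ in the interior of $\mathcal S$ is at least $-2TK/L$. Let $L\to\infty$ and then $t\to1$. Attainment follows from Theorem 2. ∎

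## V. Extension to the Unrelaxed Cost

Return to consumption-independent policies. If $\gamma\in\Gamma$ has finite cost, then $\mathcal I(\gamma)$ is positive definite. Otherwise $\gamma$ would be constant, and hence zero, along all chords in some direction. The necessary condition of [1, Theorem 4] also follows from Theorem 2.

*Corollary 1:* Suppose that $\gamma^\circ$ maximizes $\mathrm{Tr}(\mathcal I(\gamma)^{-1})$ among the policies in $\Gamma$ of finite cost, and let $A:=\mathcal I(\gamma^\circ)$. Then $u=\sqrt{\gamma^\circ}$ is positive in $\Omega$ and satisfies $\mathrm{Tr}(A^{-2}D^2u)+\mu u=0$ for some constant $\mu$.

*Proof:* For any such policy, with information matrix $\mathcal I$,

$$0\le\|\mathcal I^{-1/2}-\mathcal I^{1/2}A^{-1}\|_F^2=\mathrm{Tr}(\mathcal I^{-1})-2\,\mathrm{Tr}(A^{-1})+\mathrm{Tr}(A^{-1}\mathcal IA^{-1}).$$

Thus $\mathrm{Tr}(A^{-1}\mathcal IA^{-1})\ge\mathrm{Tr}(A^{-1})$, with equality at $\gamma^\circ$. Since $A^{-1}\mathcal IA^{-1}$ is the information matrix of $y=Ab$, the density of $y$ under $\gamma^\circ$ solves Problem 1 on the polytope $A\mathcal B$. Apply Theorem 2 and change variables back to $b$. ∎

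## VI. Numerical Example

Proposition 2 can be checked by hand for $T=2$. Take $\gamma$ proportional to $w^2$, where

$$w=\sin\theta_1\sin\theta_2+\tfrac16\sin2\theta_1\sin2\theta_2.$$

Write $w_k=\partial w/\partial\theta_k$ and $\langle f\rangle=4\pi^{-2}\int_{[0,\pi]^2}f$. Then $\langle w^2\rangle=37/36$, $\langle w_1^2\rangle=\langle w_2^2\rangle=10/9$, and $\langle w_1w_2\rangle=-64/(27\pi^2)$. Therefore

$$\mathrm{Tr}(\mathcal I(\gamma))=\frac{4\pi^2}{c^2}\,\frac{\langle(w_1+w_2)^2+w_2^2\rangle}{\langle w^2\rangle}=\frac{1440\pi^2-2048}{111\,c^2}\approx\frac{109.6}{c^2}.$$

The greedy policy has cost $12\pi^2/c^2\approx118.4/c^2$.

## VII. Conclusions and Future Work

In this paper, the optimal consumption-independent policy of [1] was derived by completing one square against a dilated solution of the Helmholtz equation. Its existence and admissibility were established by classical means for every compact convex polytope with non-empty interior. Two questions are left for future work: how the optimal cost for the set (1) grows with $T$, and which policy minimizes the weighted cost when the consumption is measured.
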